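\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Random Projections by Expanding One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note gives an elementary proof of Skorski's theorem on the smallest
variance and mean-squared error of Johnson--Lindenstrauss embeddings.
Both minima, in all dimensions, are read off from the expansion of a single
square. The cross term is found by rotating the sphere through $45^\circ$, so
no singular values, special distributions or convexity arguments are needed.
The same expansion identifies all optimal embeddings, and corrects the
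scaling factor previously given for the mean-squared error.
\end{abstract}

\section{Introduction}

\subsection{Background}

Following Johnson and Lindenstrauss~\cite{JL}, one compresses a vector
$x\in\mathbb{R}^m$ by applying a random $n\times m$ matrix $A$, and uses
$\|Ax\|_2^2$ as an estimate of $\|x\|_2^2$. Skorski~\cite{Sko} found how
accurate this estimate can be. On a uniformly random direction, the smallest
variance of the relative error among unbiased embeddings is
$\frac{2(m-n)}{n(m+2)}$, and the smallest mean-squared error (MSE) among all
embeddings is $\frac{2(m-n)}{m(n+2)}$.

That proof computes the error of an arbitrary matrix and then minimizes it.
It has three stages:
\begin{itemize}
\item \textbf{Diagonalization.} The singular value decomposition expresses the
error through a weighted sum of Dirichlet variables.
\item \textbf{Optimizing the spectrum.} The variance of this sum is shown to be
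Schur-convex in the weights, using Weyl's eigenvalue inequality.
\item \textbf{Optimizing the scale.} The law of total variance and Jensen's
inequality remove the randomness of the scale. For the MSE, a minimization in
one variable follows.
\end{itemize}
The optimal matrices, however, are simply multiples of projections. This
suggests a more direct task:
\begin{framed}
\centering
Compare each matrix with the projection onto its own rows.
\end{framed}
As we will see, this comparison replaces all three stages.

\subsection{Related Work}

Scaled random orthogonal projections go back to~\cite{JL}; see
also~\cite{DG}. Exact mean-squared errors of particular orthogonal embeddings
were computed in~\cite{CRW}. The optimality theorem is due to
Skorski~\cite{Sko}, and we know of no other published proof of it.

The closest lower bounds concern the failure probability. Kane, Meka and
Nelson~\cite{KMN} and Burr, Gao and Knoll~\cite{BGK} split a random unit vector
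along the row space and the kernel of the matrix, and factor its law into
independent parts. Skorski~\cite{SkoConf} obtained the exact optimal confidence
from such a factorization. We take from these works the idea of looking at the
projection onto the row space. More recently, Sao~\cite{Sao} used orthogonal
projection in $L^2$ to study the recovery of distances from sketches of Gaussian
data, and Epperly and Webber~\cite{EW} proved that random orthonormal matrices
are minimax optimal for sketched least squares.

Both of our tools are classical. Certifying an estimator by expanding a square
is the method behind the Gauss--Markov theorem and the covariance criterion for
minimum-variance unbiased estimators~\cite{LS}. The moments of the sphere are
well known~\cite{Fol}, and relating its fourth moments by a rotation is folklore.

\subsection{Contribution}

This note offers the following:
\begin{itemize}
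\item \textbf{A Proof from Symmetry Alone} of both optimal values. The only
property of the uniform distribution it uses is orthogonal invariance, and its
only inequality is that a square is non-negative.
\item \textbf{All Optimal Embeddings.} The square equals the excess error, so
the equality cases come with the bounds. They show that the MSE construction
of~\cite{Sko} needs a different scale, although the minimal value stated there
is correct.
\end{itemize}

\section{Results}

Throughout, $1\leqslant n\leqslant m$ are integers and $\|\cdot\|$ is the
Euclidean norm. A \emph{sampler} $\mathcal{A}$ is any probability distribution
on real $n\times m$ matrices. For $A\sim\mathcal{A}$, the \emph{distortion} at
$x\neq0$ is
\begin{align}\label{eq:distortion}
E(x)\triangleq \|Ax\|^2/\|x\|^2-1 .
\end{align}
The sampler is \emph{unbiased} if $\Ex_A[E(x)]=0$ for all $x\neq0$. We write $X$
for a uniform point of the unit sphere in $\mathbb{R}^m$, independent of $A$.
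Expectations and variances without a subscript are over both $A$ and $X$.

\begin{remark}[Squared Norms]
The distortion~\eqref{eq:distortion} is the one used in the proofs
of~\cite{Sko}. The definition displayed there omits the squares, which must be a
misprint. Indeed, let $m=3$, $n=1$ and $A=2u^T$ for a uniform unit vector $u$.
Then $\|AX\|-1$ is uniform on $[-1,1]$, and its variance and MSE equal $1/3$,
below the stated minima $4/5$ and $4/9$.
\end{remark}

\subsection{Sharp Lower Bounds}

The two formulas below are Theorem~1 of~\cite{Sko}. We add a description of all
minimizers.

\begin{theorem}[Optimal Variance and MSE]\label{thm:main}
For all $1\leqslant n\leqslant m$,
\begin{align}
\min_{\mathcal{A}\ \mathrm{unbiased}}\Var[E(X)]
  &=\frac{2(m-n)}{n(m+2)},\label{eq:var}\\
\min_{\mathcal{A}}\Ex[E(X)^2]
  &=\frac{2(m-n)}{m(n+2)}.\label{eq:mse}
\end{align}
A sampler in the respective class is optimal if and only if $AA^T=tI_n$ almost
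surely, where $t=\frac{m}{n}$ for~\eqref{eq:var} and $t=\frac{m+2}{n+2}$
for~\eqref{eq:mse}.
\end{theorem}

\subsection{Matching Construction}

Both minima are attained by the classical random projection of
Algorithm~\ref{alg:best}, with $t$ as in Theorem~\ref{thm:main}.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{dimensions $n\leqslant m$ and a scale $t>0$.}
\KwOut{a random $n\times m$ matrix $A$ with $AA^T=tI_n$.}
$V\gets$ a uniform (Haar) orthogonal $m\times m$ matrix\;
$A\gets\sqrt{t}\cdot(\text{the first $n$ rows of }V)$\;
\Return $A$\;
\caption{Scaled Orthogonal Projection.}
\label{alg:best}
\end{algorithm}

\begin{remark}[Worst-Case Inputs]
For this sampler the law of $E(x)$ does not depend on $x$, while for any sampler
the supremum of $\Ex_A[E(x)^2]$ over $x$ is at least its average.
Hence~\eqref{eq:var} and~\eqref{eq:mse} are also the optimal values for the
worst fixed input.
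\end{remark}

\begin{remark}[The MSE Scale]
Algorithm~2 of~\cite{Sko} uses $t=\frac{(m+2)n}{2m+n^2}$, which agrees with
$\frac{m+2}{n+2}$ only when $n=m$. For $m=2$, $n=1$ it gives the MSE $11/25$,
whereas the minimum is $1/3$.
\end{remark}

\subsection{Comparison of Proofs}

Besides the argument of~\cite{Sko}, two shorter proofs can be assembled from
known results. We record them as further points of comparison.
\begin{itemize}
\item \textbf{By factorization.} For $n<m$ one has $\|AX\|^2=BW$, where
$B\sim\mathsf{Beta}(\frac n2,\frac{m-n}2)$ is independent of
$W$~\cite{KMN,BGK,SkoConf}. One then inserts the beta moments and uses
$\Ex[W^2]\geqslant\Ex[W]^2$. The work lies in the independence and in the law of
$B$. Our proof needs neither.
\item \textbf{By traces.} For $M=A^TA$ one can combine the formula
\[
\Ex_X\|AX\|^4=\frac{(\tr M)^2+2\tr(M^2)}{m(m+2)},
\]
familiar from trace estimation, with the rank inequality
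$\tr(M^2)\geqslant(\tr M)^2/n$ and Jensen's inequality for $\tr M$. Our proof
needs only one special consequence of this formula, the relation
$\Ex[X_1^4]=3\,\Ex[X_1^2X_2^2]$. It never evaluates $\Ex_X\|AX\|^4$, and uses
neither inequality.
\end{itemize}

\subsection{Techniques}

We need one identity. Let
\begin{align}
\kappa\triangleq\frac{n+2}{m+2}.
\end{align}

\begin{lemma}[Cross Term]\label{lem:cross}
Let $P$ be the orthogonal projection onto an $n$-dimensional subspace
$L\subseteq\mathbb{R}^m$. For every fixed matrix $C$ whose rows lie in $L$,
\begin{align}\label{eq:cross}
\Ex_X\left[\|CX\|^2\,\|PX\|^2\right]=\kappa\,\Ex_X\left[\|CX\|^2\right].
\end{align}
\end{lemma}

The reason is that the $m$ numbers $\Ex[X_1^2X_j^2]$ are in the proportion
$3:1:\cdots:1$, so the first $n$ of them make up the fraction $\kappa$ of their
sum. The one-paragraph proof is in Appendix~\ref{app:cross}.

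\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an $n\times m$ matrix $A$. Choose an $n$-dimensional subspace $L$ containing
its rows, let $P$ be the orthogonal projection onto $L$, and put
\[
Q=\|AX\|^2=E(X)+1,\qquad B=\|PX\|^2 .
\]
By symmetry each squared coordinate of $X$, in any orthonormal basis, has mean
$1/m$, so $\Ex_X[B]=n/m$. Lemma~\ref{lem:cross}, with $C=A$ and with $C=P$, gives
$\Ex_X[QB]=\kappa\,\Ex_X[Q]$ and $\Ex_X[B^2]=\kappa n/m$. Hence for every $t>0$
\begin{align}\label{eq:square}
0\leqslant D_t(A)\triangleq\Ex_X\left[(Q-tB)^2\right]
=\Ex_X[Q^2]-2t\kappa\,\Ex_X[Q]+t^2\kappa\,\frac{n}{m}.
\end{align}
The right-hand side does not involve $L$. It is a polynomial in the entries of
$A$, and can be averaged over any sampler, with the value $+\infty$ allowed.

\subsubsection{Unbiased Embeddings}

Here $\Ex[Q]=1$. Averaging~\eqref{eq:square} with $t=m/n$ gives
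$\Ex[D_t(A)]=\Ex[Q^2]-\kappa m/n$, that is,
\begin{align}\label{eq:var-gap}
\Var[E(X)]=\frac{\kappa m}{n}-1+\Ex[D_t(A)]
=\frac{2(m-n)}{n(m+2)}+\Ex[D_t(A)].
\end{align}

\subsubsection{Biased Embeddings}

With $t=1/\kappa$, the right-hand side of~\eqref{eq:square} equals
$\Ex_X[(Q-1)^2]-1+\frac{n}{\kappa m}$. So for every sampler
\begin{align}\label{eq:mse-gap}
\Ex[E(X)^2]=1-\frac{n}{\kappa m}+\Ex[D_t(A)]
=\frac{2(m-n)}{m(n+2)}+\Ex[D_t(A)].
\end{align}

\subsubsection{Sharpness}

Since $D_t\geqslant0$, both lower bounds follow. If $AA^T=tI_n$, the rows of
$A/\sqrt t$ form an orthonormal basis of $L$, so $Q=tB$ and $D_t(A)=0$. This
applies to Algorithm~\ref{alg:best}. That sampler is moreover unbiased for
$t=m/n$: for a unit vector $x$ the point $Vx$ is uniform on the sphere, so
$\Ex_A\|Ax\|^2=tn/m=1$. This proves~\eqref{eq:var} and~\eqref{eq:mse}.

It remains to see that there are no other minimizers. By~\eqref{eq:var-gap}
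and~\eqref{eq:mse-gap}, an optimal sampler has $D_t(A)=0$ almost surely. For
such $A$, continuity gives $Q=tB$ on the whole sphere, so $A^TA=tP$. Thus $A$ has
rank $n$ and $(AA^T)A=tAP=tA$, which forces $AA^T=tI_n$. \qed

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cross}}\label{app:cross}

Both sides of~\eqref{eq:cross} are sums over the rows of $C$, and scale
quadratically in each row, so we may assume that $C$ is a single unit row.
Choose orthonormal coordinates in which this row is the first basis vector and
the first $n$ basis vectors span $L$; the law of $X$ is unchanged. Since
$\sum_{j=1}^m X_j^2=1$, the claim becomes
\begin{align}\label{eq:ratio}
\sum_{j=1}^{n}\Ex[X_1^2X_j^2]=\frac{n+2}{m+2}\,\sum_{j=1}^{m}\Ex[X_1^2X_j^2].
\end{align}
For $j\neq1$, a rotation through $45^\circ$ shows that $(X_1,X_j)$ has the same
law as $\frac{1}{\sqrt2}(X_1-X_j,\,X_1+X_j)$. Therefore
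\begin{align}
\Ex[X_1^2X_j^2]=\tfrac14\,\Ex\left[(X_1^2-X_j^2)^2\right]
=\tfrac12\,\Ex[X_1^4]-\tfrac12\,\Ex[X_1^2X_j^2],
\end{align}
that is, $\Ex[X_1^2X_j^2]=\frac13\Ex[X_1^4]$. The two sums in~\eqref{eq:ratio}
are thus $\frac{n+2}{3}\Ex[X_1^4]$ and $\frac{m+2}{3}\Ex[X_1^4]$, which proves
the claim. \qed

\end{document}
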